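# Minimax Limits of Entropy-Based Uncertainty Decomposition in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian nonparametric ensemble (BNE) of Liu, Paisley, Kioumourtzoglou and Coull splits predictive entropy into an aleatoric and an epistemic term. We ask how accurately any method can do this. We assume a uniform design on $[0,1]^d$, a $\beta$-Hölder prediction function, and a compactly supported $\gamma$-Hölder noise density. For noise independent of the covariates, the minimax error for the aleatoric entropy is $n^{-\alpha}$ up to logarithmic factors, where

$$\alpha=\min\Big\{\frac12,\ \frac{\gamma}{\gamma+1},\ \frac{4\beta}{4\beta+d},\ \frac{\beta\gamma}{\beta\min(\gamma,2)+d}\Big\}.$$

For $\gamma\le2$ we also determine the exponent under covariate-dependent noise. The rates have a transition at $\gamma=2$. If $\gamma\le2$ and $\alpha<1/2$, the unavoidable error is as large as the entire excess log-loss of a good predictor. For that predictor, reporting zero epistemic uncertainty is minimax optimal up to logarithms. If $\gamma>2$, $\beta<d/2$ and the noise is independent of the covariates, the two terms can be separated with polynomially smaller error.

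## 1 Introduction

An ensemble that forecasts pollution or weather is often asked why its forecast is uncertain. *Aleatoric* uncertainty comes from noise in the outcome. *Epistemic* uncertainty comes from having seen a finite sample. Their relative size tells a practitioner whether more data would help.

Liu et al. [1] address this question by adding two nonparametric components to an ensemble: a residual process $\delta$, which corrects the prediction function, and a calibration function $G$, which corrects the noise distribution. Their Theorem 1 states that the posterior of the conditional distribution function is consistent. Their decomposition, however, is measured in entropy, and it comes with no error bound.

The difficulty is that an unresolved part of $\delta$ looks like noise. Its effect on estimating the noise *variance* is well understood [2, 3, 4], as is entropy estimation from directly observed noise [5, 6]. For the entropy of regression errors, consistency is known [7], but we are not aware of a minimax rate. Supplementary Section A reviews this literature and credits the ideas we borrow.

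This paper makes three contributions, in the Hölder model of Section 2 (uniform design, compactly supported noise).

1. We determine the minimax exponent for the aleatoric entropy. The result covers all $\beta,\gamma,d$ when the noise is independent of the covariates, and $\gamma\le2$ when it is not (Section 3.1).
2. We identify an obstruction that occurs in neither variance estimation nor direct entropy estimation. It persists when the noise density is known to be one of two given candidates (Section 3.2).
3. We show that, for $\gamma\le 2$ and outside the parametric regime, no decomposition improves polynomially in the worst case on calling all of a good predictor's loss aleatoric. For independent noise with $\gamma>2$ and $\beta<d/2$, a polynomial improvement is possible (Section 3.3).

Section 4 evaluates the rates at the default smoothness of BNE.

## 2 A Nonparametric Ensemble Model

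We observe $n$ independent pairs $(X_i,Y_i)$. The covariate is uniform on $[0,1]^d$, and the outcome has conditional density

$$p(y|x)=f\big(y-\mu(x)\,\big|\,x\big).\tag{1}$$

Let $\mathcal H(s,L)$ be the Hölder ball of smoothness $s$. Its members have all partial derivatives of order at most $\lceil s\rceil-1$ bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Prediction function.** We assume $\mu\in\mathcal H(\beta,L)$. In BNE, $\mu$ is a weighted sum of base predictors plus $\delta$. A known weighted sum can be subtracted from $Y$. An unknown one can be absorbed into $\mu$ if the weights are bounded and the base predictors are $\beta$-Hölder.

**Noise distribution.** The density $f$ plays the role of $G$. Each $f(\cdot|x)$ has mean zero, vanishes outside $[-1,1]$, and belongs to $\mathcal H(\gamma,L)$ on $\mathbb R$. For each $y$, the map $x\mapsto f(y|x)$ belongs to $\mathcal H(\rho,L)$. The value $\rho=\infty$ means that $f$ does not depend on $x$.

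**Two sources of uncertainty.** The expected log-loss of a predictive density $\hat p$ at a new observation is $\mathcal A+\mathcal E$, where

$$\mathcal A=-\iint f(y|x)\log f(y|x)\,dy\,dx,\qquad \mathcal E=\int \mathrm{KL}\big(p(\cdot|x)\,\|\,\hat p(\cdot|x)\big)\,dx .$$

Suppose $\hat p$ is a posterior predictive density. Then the posterior means of $\mathcal A$ and $\mathcal E$ are the expected-entropy and mutual-information terms of [1, Section 3.3], averaged over $x$. Those two terms are therefore particular estimators of $\mathcal A$ and $\mathcal E$.

**Model summary.** Let $\mathcal P$ be the class of densities (1), with $\beta,\gamma>0$ and $\rho\in(0,\infty]$. Throughout, $L$ is fixed and at least a constant $L_0(\beta,\gamma,\rho,d)\geq 1$. We study

$$\mathcal R_n=\inf_{\hat{\mathcal A}}\ \sup_{p\in\mathcal P}\ E\,|\hat{\mathcal A}-\mathcal A| .$$

Write $\ell=\log n$, $b=\beta/d$ and $\gamma'=\min(\gamma,2)$. The constants $c,C$ and those implicit in $\lesssim$ do not depend on $n$ or $p$. All statements are for sufficiently large $n$.

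## 3 Characterizing the Limits of Uncertainty Decomposition

### 3.1 Optimal Estimation of Aleatoric Uncertainty

Define

$$\alpha=\min\Big\{\frac12,\ \ \frac1{1+1/\gamma+d/\rho},\ \ \frac{4\beta}{4\beta+d},\ \ \frac{\beta\gamma}{\beta\gamma'+d}\Big\}.\tag{2}$$

**Theorem 1 (Minimax Rate).**

(a) *For all $\beta,\gamma,\rho,d$, we have $\mathcal R_n\gtrsim n^{-\alpha}\ell^{-C}$.*

(b) *If $\gamma\le2$ or $\rho=\infty$, then $\mathcal R_n\lesssim n^{-\alpha}\ell^{C}$.*

The proofs are in Sections B and C. The first three terms of (2) have known counterparts: the parametric rate, the rate for entropy when $\mu$ is known, and the rate for the noise variance. The fourth comes from the interaction of the two unknown functions. For example, it is strictly the smallest whenever $\rho=\infty$, $\gamma\le2$ and $\beta<d/\max(1,\gamma)$.

For $\rho=\infty$, the exponent equals $1/2$ exactly when $\gamma\ge1$ and

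$$\beta\ \ge\ \begin{cases} d/\gamma, & 1\le\gamma\le2,\\ d/(2\gamma-2), & 2\le\gamma\le3,\\ d/4,&\gamma\ge3.\end{cases}$$

The variance needs only $\beta\ge d/4$. For a Lipschitz noise density, the entropy thus requires four times as much smoothness of the prediction function.

### 3.2 Hiding Noise Structure in the Residual Process

The fourth term comes from the following example.

**Theorem 2 (Indistinguishable Noise Laws).** *For each large $n$ there are two symmetric densities $f_+,f_-\in\mathcal H(\gamma,L)$, supported in $[-1,1]$ and independent of $x$, and one prior for $\mu$ on $\mathcal H(\beta,L)$, such that:*

(a) *the entropies of $f_+$ and $f_-$ differ by at least $c\,n^{-\beta\gamma/(\beta\gamma'+d)}\ell^{-C}$;*

(b) *with $\mu$ drawn from the prior, the two laws of the sample are at total variation distance $o(1)$.*

The proof is in Section B.3. Each density has a smooth main component and a rare component that carries a fine periodic pattern. The two patterns have different entropies, but they cannot be told apart from $\log n$ observations that share an unknown shift. The rare observations form small clusters in covariate space. Even after the main component has been used to learn $\mu$, the remaining uncertainty gives each cluster its own unknown shift.

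### 3.3 When Decomposition Is Possible

Consider a predictor $\hat p$ trained on $n$ observations. Call it *log-bounded* if $|\log\hat p(y|x)|\lesssim\ell$ for all $x$ and all $y\in\mathcal Y=[-L-1,L+1]$. An estimator $\hat{\mathcal E}$ of its excess loss may use the training data and $n$ further observations.

**Corollary 3 (Transition at $\gamma=2$).**

(a) *If $\alpha<1/2$, then every log-bounded predictor and every $\hat{\mathcal E}$ satisfy $\sup_{\mathcal P}E|\hat{\mathcal E}-\mathcal E|\gtrsim n^{-\alpha}\ell^{-C}$.*

(b) *If $\alpha<1/2$ and $\gamma\le2$, some log-bounded predictor satisfies $\sup_{\mathcal P}E\,\mathcal E\lesssim n^{-\alpha}\ell$. For it, $\hat{\mathcal E}=0$ attains the bound in (a) up to logarithms.*

(c) *Let $\gamma>2$, $\rho=\infty$ and $\beta<d/2$, so that $\alpha>2\beta/(2\beta+d)$. Every predictor has $\sup_{\mathcal P}E\,\mathcal E\gtrsim n^{-2\beta/(2\beta+d)}$. Every log-bounded predictor admits an estimator with $\sup_{\mathcal P}E|\hat{\mathcal E}-\mathcal E|\lesssim n^{-\alpha}\ell^{C}$.*

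The proof is in Section D. In regime (b), finding out how much of the loss is irreducible is as hard as learning the whole conditional density.

## 4 Application: The Default Smoothness of BNE

Liu et al. use Matérn $3/2$ kernels for both $\delta$ and $G$. The nominal smoothness is then $\beta=3/2$ for the prediction function and $\gamma=1/2$ for the noise density. The table gives the error exponents at $\beta=3/2$.

| Target | $d=1$ | $d=2$ | $d=3$ | $d=6$ |
|---|---|---|---|---|
| Average noise variance | 1/2 | 1/2 | 1/2 | 1/2 |
| Entropy, $\gamma=3$, $\rho=\infty$ | 1/2 | 1/2 | 1/2 | 1/2 |
| Entropy, $\gamma=1/2$, $\rho=\infty$ | 1/3 | 3/11 | 1/5 | 1/9 |
| Entropy, $\gamma=\rho=1/2$ | 1/5 | 1/7 | 1/9 | 1/15 |

The last two rows fall under Corollary 3(b) in every dimension. Over these classes, no choice of prior or inference algorithm can turn the consistency statement of [1] into a uniform guarantee for the decomposition with a larger exponent.

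## 5 Discussion and Future Work

The accuracy of an entropy decomposition depends on the smoothness of the noise density in a way that variance estimation does not reveal. Our lower bounds are worst-case statements, and they apply to all estimators, including BNE. Our upper bounds use other estimators, which depend on the smoothness parameters and are not designed for efficient computation. We do not claim that the BNE posterior attains them.

Three questions remain. The first is whether Theorem 1(a) is sharp when $\gamma>2$ and $\rho<\infty$. The second is the exact logarithmic factors. The third is the rate under an unknown rough design density, which is known to change the answer for the variance [4].

---

# Supplementary Material

## A Related Work

**Uncertainty decomposition.** The entropy decomposition in [1] follows Depeweg et al. [8]. Xu and Raginsky [9] relate mutual information to excess risk. Wimmer et al. [10] question the decomposition on axiomatic grounds. We accept the definition and study its statistical cost.

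**Entropy estimation.** For direct observations in dimension $D$ and smoothness $s\le2$, Han, Jiao, Weissman and Wu [5] obtain the rate $(n\log n)^{-s/(s+D)}+n^{-1/2}$ over Lipschitz balls. Jiao, Gao and Han [6] treat Hölder balls up to logarithms. These are the closest results to ours. The second term of (2) is a conditional version of their rate, and we borrow their idea of matching moments in a region of low density. Their hard densities are not location families in $x$, so they do not give the fourth term. Kpotufe et al. [7] prove consistency of residual entropy estimates for causal inference.

**Noise in regression.** The exponent $4\beta/(4\beta+d)$ comes from the theory of quadratic functionals and variance estimation [2, 3, 4]. Shen et al. [3] also use the sparsity of clusters of design points in a lower bound. Efromovich [11] gives conditions under which the error density can be estimated at the oracle rate.

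**Other borrowed tools.** Two-frequency signals with matching autocorrelations appear in lower bounds for multi-reference alignment [12]. Section C.1 uses the mixture argument of Yang and Barron [13]. The moment estimators in Section C.2 follow the theory of quadratic and cubic functionals [2, 14].

## B Lower Bounds

### B.1 Preliminaries

We use the method of two fuzzy hypotheses [15, Section 2.7.4]. Suppose two priors on $\mathcal P$ give laws of the sample at total variation distance $o(1)$. Suppose also that, with prior probability $1-o(1)$, they place $\mathcal A$ in two respective half-lines separated by a gap $g_n$. Then $\mathcal R_n\gtrsim g_n$. A prior with mass $1-o(1)$ on $\mathcal P$ may be conditioned on $\mathcal P$, at a cost of $o(1)$ in total variation.

Let $Z,N,Z'$ be independent random variables, where:

- $Z$ has a fixed smooth symmetric density supported in $[-1/20,1/20]$;
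- $N$ is $\mathcal N(0,\ell^{-2})$ conditioned on $|N|\le1/20$;
- $Z'$ is uniform on $\{-1/2,1/2\}$.

Let $g_0$ be the density of $Z+N$. It is supported in $[-0.1,0.1]$, and each of its derivatives is bounded uniformly in $n$. Removing the conditioning from $n$ copies of $N$ changes their joint law by at most $Cne^{-c\ell^2}=o(1)$.

We write $H$ for differential entropy and $\langle F\rangle$ for the average of a $2\pi$-periodic function $F$. Set $K=\lceil\ell\rceil$.

### B.2 Two Periodic Patterns

Define

$$q_\pm(t)=1-\tfrac12(\cos t\pm\cos Kt).$$

These functions are even and nonnegative, and $\langle q_\pm\rangle=1$.

**Lemma 4.**

(a) *For $k\le K$ and any $t_1,\dots,t_k$, the integral $\int_0^{2\pi}\prod_{i=1}^k q_\pm(t_i+\theta)\,d\theta$ does not depend on the sign.*

(b) $\langle q_+\log q_+\rangle-\langle q_-\log q_-\rangle\gtrsim K^{-4}$.

*Proof.* (a) Expand each factor in complex exponentials. Each resulting term has frequency $A+KB$ in $\theta$, where $A$ and $B$ are the signed counts of the factors of frequency $1$ and $K$. Thus $|A|+|B|\le k$. The term depends on the sign only if $B$ is odd, and it survives integration only if $A=-KB$. Together these conditions force $k\ge K+1$.

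(b) Put $z_\pm=1-q_\pm\in[-1,1]$. The series

$$(1-z)\log(1-z)=-z+\sum_{j\ge2}\frac{z^j}{j(j-1)}$$

converges uniformly on $[-1,1]$. Let $(A_j,B_j)$ be simple random walk on $\mathbb Z^2$. Then $z_\pm(t)^j=E[(\pm1)^{B_j}e^{it(A_j+KB_j)}]$, so

$$\langle z_+^j\rangle-\langle z_-^j\rangle=2\Pr(A_j+KB_j=0,\ B_j\text{ odd})\ge2\Pr(A_j=K,\ B_j=-1).$$

The processes $A_j+B_j$ and $A_j-B_j$ are independent simple random walks on $\mathbb Z$. By Stirling's formula, the last probability is at least $c/j$ when $j\ge K^2$ and $j\equiv K+1\pmod 2$. All other terms are nonnegative. Summing $c/j^3$ over these $j$ proves the claim. ∎

### B.3 Proof of Theorem 2

Define $T,h,\sigma,\lambda,m$ by

$$T^{\gamma'+1/b}=n\ell^{6+3/b},\qquad h^\beta=\frac{\ell^3}T,\qquad \sigma=\frac{\ell^2}T,\qquad \lambda=(KT)^{-\gamma},\qquad m=nh^d.$$

Then $m=T^{\gamma'}\ell^{-6}$. In particular,

$$m\ge n^c,\qquad \lambda m\le\ell^{-6},\qquad m\le T^2\ell^{-6}.\tag{3}$$

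**Step 1: the densities.** Let $g_1$ be the density of $Z+N+Z'$ plus an independent uniform variable on $[-\pi/T,\pi/T]$. It is supported in $0.3\le|y|\le0.7$, and its derivatives are uniformly bounded. Because of the uniform summand,

$$\int g_1(y)F(Ty)\,dy=\langle F\rangle\tag{4}$$

for every bounded $2\pi$-periodic $F$. Set

$$f_\pm(y)=(1-\lambda)g_0(y)+\lambda g_1(y)q_\pm(Ty).$$

These are symmetric densities. The $j$th derivative of the second term is $O(\lambda(KT)^j)$, so $f_\pm\in\mathcal H(\gamma,L_0)$.

The two terms have disjoint supports. By (4),

$$\frac{H(f_-)-H(f_+)}\lambda=\langle q_+\log q_+\rangle-\langle q_-\log q_-\rangle-\int\cos(KTy)\,g_1\log g_1\,dy.$$

The function $g_1\log g_1$ has compact support and is uniformly $\frac12$-Hölder, so the integral is $O(T^{-1/2})$. Lemma 4(b) gives an entropy gap of at least $c\lambda K^{-4}$. This proves (a).

**Step 2: the prior.** Fix a smooth $\psi\ge0$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\psi(\cdot-j)=1$. Put $\psi_j(x)=\psi(x/h-j)$, keeping the indices whose supports meet $[0,1]^d$. Let

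$$\mu=\sum_j a_j\psi_j,\qquad a_j\overset{\text{iid}}\sim\mathcal N(0,\sigma^2).$$

The $\beta$-Hölder norm of $\mu$ is at most $Ch^{-\beta}\max_j|a_j|=O_P(\ell^{-1/2})$. It therefore suffices to prove (b) for this unconditioned prior.

**Step 3: a more informative experiment.** Include each index $i$ in a set $S$ independently with probability $\lambda$. Define

$$U_i=\mu(X_i)+N_i\quad(i\le n),\qquad V_i=T\mu(X_i)+\zeta_i \bmod 2\pi\quad(i\in S),$$

where the $\zeta_i$ are independent with density $q_\pm/2\pi$ on the circle.

The original sample can be generated from $(X,S,U,V)$ without knowing the sign.

- For $i\notin S$, put $Y_i=U_i+Z_i$.
- For $i\in S$, let $Y_i$ be the unique point of $U_i+Z_i+Z_i'+[-\pi/T,\pi/T)$ with $TY_i\equiv V_i \pmod{2\pi}$.

In the second case, condition on $\mu,X_i,N_i,Z_i,Z_i'$. The error $Y_i-\mu(X_i)$ then has density $(T/2\pi)q_\pm(Ty)$ on the interval $N_i+Z_i+Z_i'+[-\pi/T,\pi/T)$. Averaging over $N_i,Z_i,Z_i'$ gives $g_1(y)q_\pm(Ty)$, as required.

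It remains to show that the two laws of $(X,S,U,V)$ are at distance $o(1)$. By Section B.1, we may take the $N_i$ to be exactly Gaussian. The law of $(X,S,U)$ does not depend on the sign.

**Step 4: clusters are small.** Join $i,i'\in S$ when $\|X_i-X_{i'}\|_\infty<2h$, and call the connected components *clusters*. Counting spanning trees, the probability that some cluster has at least $K$ points is at most

$$\binom nK K^{K-2}\lambda^K(4h)^{d(K-1)}\le en\,(4^de\lambda m)^{K-1}=o(1),$$

by (3). By Chernoff's bound and (3), with probability $1-o(1)$ the support of each $\psi_j$ contains at most $2^{d+1}m$ design points. Fix $(X,S,U)$ for which all clusters have fewer than $K$ points and this count bound holds.

**Step 5: each cluster has an almost uniform shift.** Given $(X,S,U)$, the vector $a$ is Gaussian. Its law does not depend on the sign, and its precision matrix is

$$\Lambda_{jj'}=\sigma^{-2}1\{j=j'\}+\ell^2\sum_{i\le n}\psi_j(X_i)\psi_{j'}(X_i).$$

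For a cluster $\mathcal C$, let $J=\{j:\psi_j(X_i)>0\text{ for some }i\in\mathcal C\}$ and $\Psi=\sum_{j\in J}\psi_j$. Then $|J|\le2^dK$ and $0\le\Psi\le1$. Moreover, $\Psi(X_i)=1$ for $i\in\mathcal C$, and $\Psi(X_i)=0$ for $i\in S\setminus\mathcal C$. Writing $1_J$ for the indicator vector of $J$, (3) gives

$$1_J^\top\Lambda1_J=\frac{|J|}{\sigma^2}+\ell^2\sum_i\Psi(X_i)^2\lesssim\ell\Big(\frac{T^2}{\ell^4}+\ell^2m\Big)\lesssim\frac{T^2}{\ell^3}.$$

Let $\xi=1_J^\top\Lambda a/(1_J^\top\Lambda1_J)$. This variable is Gaussian with variance $(1_J^\top\Lambda1_J)^{-1}$. It is uncorrelated with $a-\xi1_J$, hence independent of it.

Consider the phase vector $\vartheta=(T\mu(X_i)\bmod2\pi)_{i\in S}$. It equals a function of $a-\xi1_J$, plus $T\xi$ in the coordinates of $\mathcal C$. By its Fourier series, a Gaussian variable of variance $v\ge1$, reduced modulo $2\pi$, is within $Ce^{-v/2}$ of uniform in total variation. Here $\operatorname{Var}(T\xi)\gtrsim\ell^3$. So adding one independent uniform angle to all coordinates in $\mathcal C$ changes the law of $\vartheta$ by at most $Ce^{-c\ell^3}$.

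Markov kernels contract total variation. By the triangle inequality, adding such an angle independently to every cluster changes the law of $\vartheta$ by at most $Cne^{-c\ell^3}=o(1)$.

After this change, $V_i=\vartheta_i+(\zeta_i+\theta_{\mathcal C})$ for $i\in\mathcal C$, with independent uniform angles $\theta_{\mathcal C}$. The vectors $(\zeta_i+\theta_{\mathcal C})_{i\in\mathcal C}$ are independent of each other and of $\vartheta$. By Lemma 4(a), their laws do not depend on the sign. This proves (b). ∎

### B.4 Proof of Theorem 1(a)

Theorem 2 gives the fourth term of (2). We treat the other three in turn.

**The term $1/(1+1/\gamma+d/\rho)$.** Take $\mu=0$, and now set

$$\lambda=(n\ell^2)^{-1/(1+1/\gamma+d/\rho)},\qquad T=\lambda^{-1/\gamma}/K.$$

Let $v$ be the density of $Z$ plus two independent uniform variables on $[-\pi,\pi]$. It is smooth and supported in $[-7,7]$. For every bounded $2\pi$-periodic $F$,

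$$\int v(t)F(t)\,dt=\langle F\rangle,\qquad\int t\,v(t)F(t)\,dt=0.\tag{5}$$

To see the second identity, split $t$ into its three centered summands. For each summand, first integrate over a uniform variable other than that summand.

Choose $M\asymp T$ points $y_k$ in $0.3\le|y|\le0.7$, symmetric about zero and at least $15/T$ apart. If $\rho<\infty$, partition $[0,1]^d$ into equal cubes of side $\asymp\lambda^{1/\rho}$, and let $w_j$ be a fixed smooth $[0,1]$-valued bump rescaled into cube $j$. If $\rho=\infty$, use one cube and $w_1=1$. Put $w=\sum_jw_j$, so that $\int w\asymp1$. With independent uniform angles $\theta_{jk}$ and $t_k=T(y-y_k)$, define

$$f(y|x)=(1-\lambda w(x))g_0(y)+\frac{\lambda T}M\sum_{j,k}w_j(x)\,v(t_k)\,q_\pm(t_k+\theta_{jk}).$$

By (5), this is a mean-zero density in $y$. The choice of scales gives both Hölder conditions. The number of cells $(j,k)$ is $M'\asymp\lambda^{-1/\gamma-d/\rho}/K$, so $n\lambda/M'\lesssim1/\ell$.

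Label each observation by the cell it falls in, or as a draw from $g_0$. The joint law of the covariates and labels depends on neither the sign nor the angles. The probability that some cell receives more than $K$ points is at most $M'(C/\ell)^K=o(1)$. Otherwise, after integrating out the angles, Lemma 4(a) shows that the outcomes have the same conditional law under both signs.

Using (5) again,

$$\mathcal A=\mathcal A_0-\lambda\Big(\int w\Big)\langle q_\pm\log q_\pm\rangle-\frac\lambda M\sum_{j,k}\Big(\int w_j\Big)\int v\log v\,\big(q_\pm(t+\theta_{jk})-1\big)\,dt,$$

where $\mathcal A_0$ depends on neither the sign nor the angles. The last term has mean zero and standard deviation $O(\lambda/\sqrt{M'})=o(\lambda K^{-4})$. Lemma 4(b) and Chebyshev's inequality give a gap of order $\lambda K^{-4}$.

**The term $4\beta/(4\beta+d)$.** Let $h=n^{-2/(4\beta+d)}$ and $\sigma=h^\beta/\ell^2$. Fix a smooth $\tilde\psi$ supported in $(-1,1)^d$ with $\sum_j\tilde\psi(\cdot-j)^2=1$. Compare two hypotheses:

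- The noise is $Z+N$, and $\mu=\sum_ja_j\tilde\psi(x/h-j)$ with independent $a_j\sim\mathcal N(0,\sigma^2)$. As before, $\mu\in\mathcal H(\beta,L)$ with probability $1-o(1)$.
- The noise is $Z+N+\sigma N'$ and $\mu=0$, where $N'$ is standard normal conditioned on $|N'|\le\ell$.

The entropy power inequality gives

$$e^{2H(Z+N+\sigma N')}\ge e^{2H(Z+N)}+\sigma^2e^{2H(N')},$$

so the entropies differ by at least $c\sigma^2$.

Remove the truncations, at cost $o(1)$, and omit the $Z_i$, which can only increase the distance. Given the design, the two laws are centered Gaussians with covariances $\ell^{-2}I+\sigma^2\Gamma$ and $(\ell^{-2}+\sigma^2)I$. Here $\Gamma$ is positive semidefinite, $\Gamma_{ii}=1$, and $|\Gamma_{ii'}|\le1\{\|X_i-X_{i'}\|_\infty<2h\}$. The covariance ratio has eigenvalues at least $1/2$, and $t-1-\log t\le(t-1)^2$ for $t\ge1/2$. The Kullback–Leibler divergence is therefore at most

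$$\sigma^4\ell^4\,E\sum_{i\ne i'}\Gamma_{ii'}^2\lesssim\sigma^4\ell^4n^2h^d=\ell^{-4}.$$

**The term $1/2$.** Let $g_2$ be the density of $Z+N+Z'$. Take $\mu=0$ and $f=(1-t)g_0+tg_2$, with $t=1/4$ or $t=1/4+1/(\ell\sqrt n)$. The divergence between the samples is $O(\ell^{-2})$. The derivative of $H(f)$ in $t$ is $\log(2(1-t)/t)$, so the entropies differ by at least $c/(\ell\sqrt n)$. ∎

## C Upper Bounds

Both cases of Theorem 1(b) use a standard consequence of nonnegativity.

**Lemma 5.** *Let $f\in\mathcal H(s,L)$ be nonnegative on $\mathbb R$, with $s\le2$. If $|u|^s\le\tau$, then $|f(y+u)-f(y)|^2\lesssim\tau(f(y)+\tau)$.*

*Proof.* This is immediate for $s\le1$. For $s>1$ and $v>0$, we have $0\le f(y\pm v)\le f(y)\pm vf'(y)+Lv^s$. Optimizing in $v$ gives $|f'(y)|\lesssim f(y)^{1-1/s}$. Since $1/s\ge1/2$,

$$|f(y+u)-f(y)|\lesssim\tau^{1/s}f(y)^{1-1/s}+\tau\lesssim\sqrt{\tau(f(y)+\tau)}.\qquad∎$$

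### C.1 The Case $\gamma\le2$

Put $D=\max\{1/\gamma+d/\rho,\ d/(\beta\gamma)\}$ and $\tau=n^{-1/(1+D)}$. Then $n^{-\alpha}=\max(\tau,n^{-1/2})$.

There is a finite set $\mathcal M$ of admissible pairs $(\mu_1,f_1)$ such that every admissible $(\mu,f)$ satisfies

$$\|\mu-\mu_1\|_\infty\le\tau^{1/\gamma},\qquad\|f-f_1\|_\infty\le\tau$$

for some pair in $\mathcal M$, and $\log|\mathcal M|\lesssim\tau^{-D}\ell=n\tau\ell$.

To construct it, interpolate by piecewise polynomials. Use mesh $c\tau^{1/(\beta\gamma)}$ for $\mu$. For $f$, use mesh $c\tau^{1/\gamma}$ in $y$ and, if $\rho<\infty$, mesh $c\tau^{1/\rho}$ in $x$. The interpolation operators are bounded in supremum norm, so the errors in the two variables add. Round the grid values to multiples of $c\tau^{1/\gamma}$ for $\mu$ and $c\tau$ for $f$. Keep one admissible pair for each rounded pattern that occurs.

Let $p_1$ be the density (1) of a pair in $\mathcal M$, and put $\tilde p=(p_1+\tau)/(1+\tau|\mathcal Y|)$ on $\mathcal Y$. For the pair that approximates the truth, Lemma 5 applied to $f_1(\cdot|x)$ gives $|p-p_1|^2\lesssim\tau(p_1+\tau)$. Also $|p_1-\tilde p|\lesssim\tau$. Hence

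$$\iint p\log\frac p{\tilde p}\le\iint\frac{(p-\tilde p)^2}{\tilde p}\lesssim\tau.$$

The estimator is the normalized negative log marginal likelihood:

$$\hat{\mathcal A}=-\frac1n\log Q_n,\qquad Q_n=\frac1{|\mathcal M|}\sum_{\tilde p}\prod_{i=1}^n\tilde p(Y_i|X_i).$$

Let $W=\log\big(\prod_ip(Y_i|X_i)/Q_n\big)$. Keeping one term of the mixture gives

$$EW\le\log|\mathcal M|+Cn\tau\lesssim n\tau\ell.\tag{6}$$

The negative part of $W$ has mean at most $Ee^{-W}\le1$, so $E|W|\lesssim n\tau\ell$. Finally,

$$\hat{\mathcal A}-\frac Wn=-\frac1n\sum_i\log p(Y_i|X_i).$$

The right side has mean $\mathcal A$. Its variance is $O(1/n)$, because $f\log^2f$ is bounded and supported in $[-1,1]$. Thus $E|\hat{\mathcal A}-\mathcal A|\lesssim n^{-1/2}+\tau\ell$. ∎

### C.2 The Case $\gamma>2$, $\rho=\infty$

Put $\nu=\min\{1/2,\ 4b/(4b+1)\}$, so that $\alpha=\min\{\nu,\ \gamma b/(2b+1)\}$. Since $\alpha=\nu$ for all $\gamma\ge4$, we may assume $\gamma\le4$, after enlarging $L$ by a constant factor. We use three independent samples of size $n$, which affects only constants. Let

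$$r=\ell\,n^{-b/(2b+1)}.$$

Partition $[0,1]^d$ into $k$ equal cubes. Let $\Pi_k$ be the $L^2$ projection onto piecewise polynomials of degree at most $2\lceil\beta\rceil$. Its kernel $\Pi_k(x,x')$ is $O(k)$, and it vanishes unless $x$ and $x'$ lie in the same cube. For $u\in\mathcal H(\beta,2L)$ we have $\|u-\Pi_ku\|_\infty\lesssim k^{-b}$.

**Step 1: a pilot estimate.** On the first sample, compute $n^{-1}\sum_iY_i\Pi_k(\cdot,X_i)$ with $k\asymp n^{1/(2b+1)}$. The outcomes are bounded. Bernstein's inequality, applied to each coefficient, shows that the supremum error is $O(\sqrt\ell\,n^{-b/(2b+1)})$ with probability $1-O(1/n)$. Let $\hat\mu$ be the closest element to this estimate, in supremum norm, of a finite $n^{-1}$-net of $\mathcal H(\beta,L)$. On the same event, $\Delta=\mu-\hat\mu$ satisfies

$$\Delta\in\mathcal H(\beta,2L),\qquad\|\Delta\|_\infty\le r.$$

We condition on the first sample and assume this event. Its complement contributes $O(1/n)$, because we will clip the final estimator to $[-\log L,\log2]$, an interval that contains $\mathcal A$.

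**Step 2: moments of the pilot error.** Let $m_j=\int\Delta^j$. On the second sample, the residuals $e_i=Y_i-\hat\mu(X_i)$ are bounded and have conditional mean $\Delta(X_i)$. Let $\hat m_1$ be their average. For $j=2,3$, let $\hat m_j$ be the U-statistic with kernel

$$\int\prod_{i=1}^je_i\,\Pi_k(x,X_i)\,dx,$$

taking $k\asymp n^{2-2\nu}$ for $j=2$ and $k\asymp n^{3/2-\nu}$ for $j=3$. In both cases $k\gtrsim n$ and $E\hat m_j=\int(\Pi_k\Delta)^j$.

The conditional mean of the kernel given $i$ of its arguments is $O(k^{i-1})$. It vanishes unless these $i$ points share a cube, an event of probability $k^{1-i}$. Hoeffding's variance formula gives

$$\operatorname{Var}\hat m_j\lesssim\sum_{i=1}^j\frac{k^{i-1}}{n^i}\lesssim n^{-2\nu}.$$

For the bias, write $\Delta^\perp=\Delta-\Pi_k\Delta$. When $j=2$, the absolute bias is $\|\Delta^\perp\|_2^2\lesssim n^{-4b(1-\nu)}\le n^{-\nu}$. When $j=3$,

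$$m_3-E\hat m_3=\int\big(3\Delta^2\Delta^\perp-3\Delta(\Delta^\perp)^2+(\Delta^\perp)^3\big).$$

Let $P$ be the piecewise Taylor polynomial of $\Delta$ of degree $\lceil\beta\rceil-1$. Then $P^2$ is orthogonal to $\Delta^\perp$. Since $k^{-b}\lesssim r$, we also have $|\Delta^2-P^2|\lesssim rk^{-b}$. The absolute bias is therefore

$$O(rk^{-2b})=O\big(\ell\,n^{-b/(2b+1)-b(3-2\nu)}\big).$$

Because $\nu\ge b/(2b+1)$, we have $1/(2b+1)\ge1-2\nu$. So the decay exponent is at least $4b(1-\nu)\ge\nu$.

Clip each $\hat m_j$ to $[-r^j,r^j]$, which cannot increase its error. We have shown that

$$\eta:=\sum_{j=1}^3|\hat m_j-m_j|\quad\text{satisfies}\quad E\eta\lesssim\ell n^{-\nu}.\tag{7}$$

**Step 3: removing the pilot error.** The residual density is $g(y)=\int f(y-\Delta(x))\,dx$, and it belongs to $\mathcal H(\gamma,L)$. The first four Taylor coefficients of $z\mapsto1/\int e^{-z\Delta}$ are

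$$c_0=1,\qquad c_1=m_1,\qquad c_2=m_1^2-\tfrac12m_2,\qquad c_3=m_1^3-m_1m_2+\tfrac16m_3.$$

Fix a smooth kernel $R$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,2,3$. Put $R_r=r^{-1}R(\cdot/r)$ and $\Omega=\sum_{j=0}^3c_jR_r^{(j)}$.

The map $f\mapsto\Omega*g$ is convolution with a kernel supported in $[-2r,2r]$. This kernel has $L^1$ norm $O(1)$, since $|c_j|\lesssim r^j$. By the choice of the $c_j$, it reproduces cubic polynomials. Taylor's theorem gives $\|\Omega*g-f\|_\infty\lesssim r^\gamma$.

Define $\hat c_j$ and $\hat\Omega$ in the same way from the $\hat m_j$. Then $|\hat c_j-c_j|\lesssim\min(\eta,r^j)$. The kernel $R_r^{(j)}$ annihilates polynomials of degree less than $j$, so $\|R_r^{(j)}*g\|_\infty\lesssim\max(1,r^{\gamma-j})$. Hence

$$\|\hat\Omega*g-f\|_\infty\lesssim r^\gamma+\eta.\tag{8}$$

**Step 4: the entropy estimate.** Condition also on the second sample. Using residuals from the third, put

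$$\hat f(y)=\frac1n\sum_i\hat\Omega(y-e_i)=(\hat\Omega*g)(y)+W(y),\qquad EW(y)=0.$$

Lemma 5 with $s=2$ gives $f(y+u)\lesssim f(y)+r^2$ for $|u|\le2r$. Since $\|\hat\Omega\|_\infty\lesssim1/r$,

$$EW(y)^2\lesssim\frac{f(y)+r^2}{nr}.\tag{9}$$

Let $\tau=n^{-1/2}$. Let $\varphi(t)$ equal $t\log t$ on $[\tau,L]$, and extend it to $\mathbb R$ by its tangent lines. Then $|\varphi'|\lesssim\ell$, and $|\varphi(t)-t\log t|\le\tau$ on $[0,L]$. Moreover,

$$|\varphi(t+z)-\varphi(t)-\varphi'(t)z|\lesssim\frac{\ell z^2}{t+\tau}\qquad(t\ge0,\ z\in\mathbb R).\tag{10}$$

Indeed, if $|z|\le(t+\tau)/4$, then $\varphi''\lesssim1/(t+\tau)$ between $t$ and $t+z$. Otherwise the bound on $\varphi'$ suffices.

Define $\hat{\mathcal A}=-\int_{-1}^1\varphi(\hat f)$, clipped as in Step 1. By (8), replacing $\hat f$ with $f+W$ changes the integral by $O(\ell(r^\gamma+\eta))$. Now expand $\varphi(f+W)$ around $f$.

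- The constant term $-\int_{-1}^1\varphi(f)$ is within $2\tau$ of $\mathcal A$.
- The linear term $\int_{-1}^1\varphi'(f)W$ is an average of $n$ independent centered variables bounded by $C\ell\|\hat\Omega\|_1\lesssim\ell$. Its mean absolute value is $O(\ell n^{-1/2})$.
- By (9) and (10), the remainder has mean absolute value at most $C\ell\big(\frac1{nr}+\frac r{n\tau}\big)\lesssim\ell n^{-1/2}$.

Together with (7), this gives $E|\hat{\mathcal A}-\mathcal A|\lesssim\ell r^\gamma+\ell^2n^{-\nu}\lesssim\ell^5n^{-\alpha}$. ∎

## D Proof of Corollary 3

For a log-bounded predictor, let $\hat{\mathcal T}$ be its average log-loss on the $n$ further observations. Then

$$E|\hat{\mathcal T}-\mathcal A-\mathcal E|\lesssim\ell n^{-1/2}.\tag{11}$$

(a) The difference $\hat{\mathcal T}-\hat{\mathcal E}$ is an estimator of $\mathcal A$ from $2n$ observations. Apply Theorem 1(a). The error in (11) is negligible because $\alpha<1/2$.

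(b) Use the uniform prior on the densities $\tilde p$ of Section C.1. Let $\hat p$ be the average of its posterior predictive densities after $0,1,\dots,n-1$ observations. Then $c\tau\le\hat p\le C$ on $\mathcal Y$, so $\hat p$ is log-bounded. Convexity and the chain rule for Kullback–Leibler divergence bound $E\,\mathcal E$ by $1/n$ times the left side of (6). This is $O(\tau\ell)$, and $\tau=n^{-\alpha}$ when $\alpha<1/2$.

(c) For the upper bound, take $\hat{\mathcal E}=\hat{\mathcal T}-\hat{\mathcal A}$ and use Theorem 1(b) and (11).

For the lower bound, fix an admissible $f$ with a smooth square root. Its squared Hellinger distance from a translate by $u$ is of order $u^2$ for $|u|\le1$. Partition $[0,1]^d$ into cubes of side $h\asymp n^{-1/(2\beta+d)}$. On each cube, let $\mu$ be either zero or a smooth bump of height $ch^\beta$. Changing one cube changes the law of an observation by a squared Hellinger distance of order $h^{2\beta+d}\asymp1/n$. Squared Hellinger loss is additive over the cubes and is at most $\mathcal E$. Assouad's lemma [15, Section 2.7.2] gives $\sup_{\mathcal P}E\,\mathcal E\gtrsim h^{2\beta}$. ∎

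## References

[1] J. Z. Liu, J. Paisley, M.-A. Kioumourtzoglou and B. A. Coull. Accurate uncertainty estimation and decomposition in ensemble learning. *NeurIPS*, 2019. arXiv:1911.04061.

[2] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 2008.

[3] Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 2020.

[4] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[5] Y. Han, J. Jiao, T. Weissman and Y. Wu. Optimal rates of entropy estimation over Lipschitz balls. *Annals of Statistics*, 2020.

[6] J. Jiao, W. Gao and Y. Han. The nearest neighbor information estimator is adaptively near minimax rate-optimal. *NeurIPS*, 2018.

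[7] S. Kpotufe, E. Sgouritsa, D. Janzing and B. Schölkopf. Consistency of causal inference under the additive noise model. *ICML*, 2014.

[8] S. Depeweg, J. M. Hernández-Lobato, F. Doshi-Velez and S. Udluft. Decomposition of uncertainty in Bayesian deep learning for efficient and risk-sensitive learning. *ICML*, 2018.

[9] A. Xu and M. Raginsky. Minimum excess risk in Bayesian learning. *IEEE Transactions on Information Theory*, 2022.

[10] L. Wimmer, Y. Sale, P. Hofman, B. Bischl and E. Hüllermeier. Quantifying aleatoric and epistemic uncertainty in machine learning: Are conditional entropy and mutual information appropriate measures? *UAI*, 2023.

[11] S. Efromovich. Estimation of the density of regression errors. *Annals of Statistics*, 2005.

[12] A. S. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2020.

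[13] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

[14] G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 1996.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
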